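# Limits of Order-Preserving Transformations for Wedge Sampling in Budgeted Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wedge sampling solves top-$k$ maximum inner product search (MIPS) with a provable sample bound on non-negative inputs. For general inputs, Lorenzen and Pham suggested first mapping the data and the query to non-negative vectors while keeping the order of the inner products. This work bounds what such transformations can achieve, even when they depend on the data and take unlimited time. First, consider $n\le d^{O(1)}$ random sign vectors in $\mathbb R^d$ and a Gaussian query. If a transformation into $D$ dimensions ranks the top $dD^3\le n$ points correctly, then wedge sampling needs $\tilde\Omega(dn)$ operations for constant recall, essentially as many as brute force. Second, consider data and queries in the unit ball whose top inner products are at least $\alpha$ and whose other inner products are at most a small constant $\beta$. For a fixed $p$ and $d^p\ll D\ll d^{p+1}$, the best worst-case advantage of an order-preserving transformation over uniform sampling tends to an explicit constant $\Lambda_p(\alpha)$ as $d,n/k\to\infty$ and then $\beta\to0$. The matching construction is an exact non-negative factorization, with $O(d^p)$ features, of any fixed positive polynomial kernel of degree $p$.

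**Keywords:** Budgeted Maximum Inner Product Search · Sampling · Lower Bounds

## 1 Introduction

In maximum inner product search (MIPS), we preprocess points $x_1,\dots,x_n\in\mathbb R^d$ so that, for a query $q$, we can quickly find
$$\arg\max_i\ x_i\cdot q ,$$
or the $k$ best points. The budgeted version limits the work per query and measures the *recall*, the fraction of the true top-$k$ that is returned.

Wedge sampling [9] suits this setting. On non-negative inputs it draws $x_i$ with probability $x_i\cdot q/z$, where $z=\sum_i x_i\cdot q$, and counts the draws. Lorenzen and Pham [15, Theorem 1] proved that
$$S\ \ge\ \frac{3z\ln n}{(\sqrt{\tau_1}-\sqrt{\tau_2})^2}\tag{1}$$
samples suffice, with probability at least $1-1/n$, to count every point of value at least $\tau_1$ more often than every point of value at most $\tau_2<\tau_1$.

The vectors of a recommender system usually have both signs, so (1) does not apply to them. The same paper points out that (1) applies again after any conversion to non-negative vectors that keeps the order of the inner products. It gives shifting as an example and leaves the direction open.

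There is much freedom here. The new scores may be any increasing function of the inner products, with a different function for each query. A steep function would concentrate the samples on the top points. This work therefore studies the following question.

*How small can the budget of wedge sampling become after an order-preserving transformation into $D$ non-negative dimensions?*

### 1.1 Prior art on transformations and its limit for wedge sampling

Order-preserving transformations are a standard way to reduce MIPS to near neighbor search [3, 18]. Sampling methods instead treat negative entries by recording signs [4, 10]. Neither line of work bounds the effect of a general transformation on (1).

One family of dimension lower bounds concerns the rank needed to represent a given ranking [1, 14, 24]. These bounds cannot help here, since our ranking already has a non-negative representation in dimension $2d$.

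A second family concerns a *prescribed* score matrix. Examples are the approximate rank bounds of Jayaram et al. [13] and the non-negative rank bounds of Fawzi [11]. Our transformation chooses its own scores, and they may be discontinuous in the inner product.

The closest questions arise in linear attention. Zhang et al. [26] identify concentration and monotonicity as two properties that common feature maps lack. Opazo [21] proves exponential feature bounds for non-negative kernel attention on a Boolean inner product task. We instead allow features fitted to one data set of polynomial size, and ask how concentrated monotone scores can be. That $o(d^{p+1})$ features behave like polynomials of degree $p$ is familiar from random feature regression [12]. Here it has to follow from the order alone.

### 1.2 Our contribution

Our lower bounds allow the transformation to be designed for the data set, and they charge nothing for evaluating it. The results are as follows.

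1. On $n\le d^{O(1)}$ random sign vectors with a Gaussian query, wedge sampling needs $\tilde\Omega(dn)$ operations for constant recall after any transformation that ranks the top $dD^3\le n$ points correctly (Theorem 2). The other points only need to stay below them.

2. For every fixed $p$, we construct $\Theta(kd^{p+1})$ points and a set of queries with a constant gap below the top-$k$. For most of these queries, an order-preserving transformation with $D=o(d^{p+1})$ improves on uniform sampling by at most a factor $(1+\epsilon)\Lambda_p(\alpha)$ (Theorem 4). For $k=1$ this holds up to $D=\Omega(n)$. The theorem also covers approximate order preservation, in a corresponding range of $D$.

3. The constant is exact when the inner products outside the top-$k$ are small and $k\ll n$. A data-independent transformation with $D=O(d^p)$ comes arbitrarily close to it (Theorem 5). We have $\Lambda_1=1+\alpha$ and $\Lambda_2=(1+\alpha)^2$, while for large $p$ the constant grows at the Chebyshev rate.

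These lower bounds concern wedge sampling after a transformation. They do not cover other MIPS algorithms, such as dWedge [15] or hashing.

## 2 Notation and Preliminaries

### 2.1 Transformations

A *transformation of dimension $D$* assigns vectors $\phi(x_i),\psi(q)\in\mathbb R^D_{\ge0}$ to the points and queries. The *scores* of a query are $P_i=\phi(x_i)\cdot\psi(q)$, assumed not all zero. From now on $z=\sum_iP_i$. If $\tau$ is the average score of the true top-$k$, the *gain* is $n\tau/z$. Uniform sampling has gain 1.

The transformation *preserves the order up to $\delta$* for $q$ if
$$x_i\cdot q>x_j\cdot q+\delta\quad\Longrightarrow\quad P_i\ge P_j .$$
For $\delta=0$ we say that it *preserves the order*. It preserves the *top-$L$ order* if the implication with $\delta=0$ holds whenever $x_i$ is in the true top-$L$.

Shifting is an example with $D=2d$. It stores the distances of each entry from the minimum and the maximum of its column, and weights them by $\max(q_j,0)$ and $\max(-q_j,0)$.

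### 2.2 Wedge Sampling

The algorithm of [15] draws $S$ independent indexes with probabilities $P_i/z$. It keeps the $B$ points with the largest counters and ranks these candidates exactly, for a total of $\Omega(S+dB)$ operations. We break ties between counters uniformly at random. The following converse to (1) turns bounds on scores into bounds on recall.

**Lemma 1.** *Let $\Gamma\ge1$. If $h$ points other than $x_1$ have score at least $P_1/\Gamma$, then $x_1$ is a candidate with probability at most $B/h+(\sqrt\Gamma-1)\sqrt{2S/h}$.*

*Proof.* Put $p_1=P_1/z$ and $p_0=p_1/\Gamma\le1/h$. Keep $x_1$ and $h-1$ of the given points. Discard draws of the latter at random until each has probability $p_0$. Send all remaining outcomes to one extra bin, whose probability is then at least $p_0$. If $x_1$ was a candidate, it is among the best $B$ of the $h$ kept points.

If we also moved probability $p_1-p_0$ from $x_1$ to the extra bin, this event would have probability at most $B/h$ by symmetry. The two one-draw distributions have Hellinger affinity at least $1-(\sqrt{p_1}-\sqrt{p_0})^2$. Hence their $S$-fold products have total variation distance at most $\sqrt{2S}(\sqrt{p_1}-\sqrt{p_0})\le(\sqrt\Gamma-1)\sqrt{2S/h}$. ∎

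### 2.3 Gaussian Polynomials

We use two facts from [20]. The orthonormal Hermite polynomials satisfy $\mathbf E[H_j(t)H_{j'}(t')]=\mathbf 1[j=j']\rho^j$ for standard Gaussians $t,t'$ with correlation $\rho$. Every polynomial $Y$ of degree at most $p$ in Gaussian variables satisfies the hypercontractive inequality $\|Y\|_r\le(r-1)^{p/2}\|Y\|_2$ for $r\ge2$.

## 3 Transformations on Random Data

This section shows that a correct order at the top forces nearly equal scores almost everywhere. We first find a band of high-ranking points whose scores are close to the mean. We then use the low dimension of the transformation to reconstruct the other scores, including the largest, from that band.

**Theorem 2.** *Fix $\kappa\ge1$ and let $d\le n\le d^\kappa$, with $d\to\infty$. Draw $n$ points independently and uniformly from $\{\pm1/\sqrt d\}^d$. With probability $1-o(1)$, the following holds for every transformation of dimension $D$ and every $L$ with $dD^3\le L\le n$.*

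*For $q\sim N(0,I_d)$, with probability $1-o(1)$, either the top-$L$ order is not preserved, or all but $o(n)$ points have score at least $1-\tilde O(1/\sqrt d)$ times the largest score. In the latter case the expected recall of wedge sampling is at most*
$$(1+o(1))\frac Bn+\tilde O\Big(\sqrt{\frac S{dn}}\Big).$$

*Proof.* Put $\ell=\ln n$ and $p=\lceil4\kappa\rceil$. The notation $\tilde O$ hides factors $\ell^{O(1)}$, with constants depending only on $\kappa$. We write *whp* for probability $1-O(1/\ell)$ over $q$. By Markov's inequality, a non-negative variable is whp at most $\ell$ times its mean. By hypercontractivity with $r=3\ell$, a polynomial $Y$ of degree at most $p$ in $q$ is $\tilde O(\|Y\|_2)$ except with probability $n^{-3}$.

**Step 1: Basic estimates.** With probability $1-o(1)$, the data has two properties. First, $|x_i\cdot x_{i'}|\le\rho=\sqrt{6\ell/d}$ for $i\ne i'$, by Hoeffding's inequality. Second, $\|\sum_iv_ix_i\|_2\le2\|v\|_2$ for all $v$ with at most $\sigma=\Omega(d/\ell)$ nonzero entries, by the restricted isometry property [5]. Fix such data. Splitting an arbitrary $v$ into blocks of $\sigma$ entries in decreasing order of magnitude gives $\|\sum_iv_ix_i\|_2\le2\|v\|_2+2\|v\|_1/\sqrt\sigma$.

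Let $t_i=x_i\cdot q$. For a function $h$, write $h(t)=(h(t_1),\dots,h(t_n))$. For $1\le j\le p$,
$$\mathbf E\big[(v\cdot H_j(t))^2\big]=\sum_{i,i'}v_iv_{i'}(x_i\cdot x_{i'})^j=\tilde O\big(\|v\|_2^2+\|v\|_1^2/d\big).\tag{2}$$
The case $j=1$ uses the second property and the case $j\ge2$ uses the first.

Write $h=h^{\le}+h^{>}$, where $h^\le$ is the Hermite expansion up to degree $p$, and let $\|h\|$ be the Gaussian $L^2$ norm. Since $\rho^{p+1}\le1/n$, we have $|\mathbf E[h^>(t_i)h^>(t_{i'})]|\le\|h\|^2/n$ for $i\ne i'$. Thus for any vectors $v_i$ in a Euclidean space,
$$\mathbf E\Big\|\sum_ih^>(t_i)v_i\Big\|^2\le2\|h\|^2\sum_i\|v_i\|^2.\tag{3}$$

For an interval $I$ of Gaussian measure $\nu\ge1/n$, put $h_I=\mathbf 1_I/\nu$. This function has mean 1 and $\|h_I\|^2=1/\nu$. By Hölder's inequality, its Hermite coefficients of degree $j\le p$ are at most $\nu^{-1/\ell}\|H_j\|_\ell=\tilde O(1)$ in absolute value.

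**Step 2: A flat band.** Let $\phi_1,\phi_2,\ldots\in\mathbb R^n_{\ge0}$ be the nonzero columns of the transformed data together with the all-ones vector. There are at most $2D$ of them. Consider any $P=\sum_a\psi_a\phi_a$ with $\psi_a\ge0$ and $\max_iP_i=1$, and let $\bar P$ be its mean entry. Non-negativity gives
$$\sum_a\psi_a\|\phi_a\|_1\le n,\qquad\sum_a\psi_a^2\|\phi_a\|_2^2\le n.\tag{4}$$

Put $\nu=L/(6n)$. Let $I_1,I_2,I_3$ be consecutive intervals of Gaussian measure $\nu$, going down from $+\infty$. We claim that whp, for all such $P$ and each $I\in\{I_1,I_2,I_3\}$,
$$\tfrac1n\,P\cdot h_I(t)=\bar P\pm\tilde O(1/\sqrt d).\tag{5}$$

Degree zero contributes $\bar P$. By (2) and a union bound, degrees $1,\dots,p$ contribute $\tilde O(\|\phi_a\|_2+\|\phi_a\|_1/\sqrt d)$ to each $\phi_a\cdot h_I(t)$. By (4) and Cauchy–Schwarz, their total contribution to (5) is $\tilde O(\sqrt{D/n}+1/\sqrt d)$.

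For the higher degrees, (3) gives whp
$$\sum_a\frac{(\phi_a\cdot h_I^>(t))^2}{\|\phi_a\|_2^2}=\tilde O(D/\nu).$$
By (4) and Cauchy–Schwarz they contribute $\tilde O(\sqrt{D/L})$. This proves (5).

Applied to the all-ones vector, (5) shows that each interval contains $(1\pm\tilde O(1/\sqrt d))L/6$ of the values $t_i$. So all these points are in the top-$L$.

Now let $P$ be the score vector, scaled to have maximum 1, and suppose that the top-$L$ order is preserved. Every score in the band $I_2$ lies between the average scores in $I_3$ and in $I_1$. Hence $R=P-\bar P\mathbf 1$ satisfies
$$|R_i|=\tilde O(1/\sqrt d)\quad\text{whenever }t_i\in I_2.\tag{6}$$
On this band $R_i$ is nondecreasing in $t_i$. Also $\|R\|_\infty\le1$.

**Step 3: Regular points.** Let $V$ be the span of the $\phi_a$ and let $\Pi$ be the orthogonal projection onto $V$. Call $i$ *regular* if
$$\Pi_{ii}\le\ell^2D/n\qquad\text{and}\qquad\mathbf E\big[(\Pi H_j(t))_i^2\big]\le\ell^2\quad(0\le j\le p).$$
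This does not depend on $q$. Since $\operatorname{tr}\Pi\le2D$ and $\mathbf E\|\Pi H_j(t)\|_2^2\le n$, only $O(n/\ell^2)$ indexes are irregular. Whp, $(\Pi H_j(t))_i=\tilde O(1)$ for all regular $i$ and all $j\le p$. For regular $i$ and any vector $v$,
$$|(\Pi v)_i|\le\sqrt{\Pi_{ii}}\,\|\Pi v\|_2\le\ell\sqrt{D/n}\,\|\Pi v\|_2.\tag{7}$$

The top point is whp regular. To see this, let $I_0$ be the upper Gaussian tail of measure $\ell/n$. The expected number of irregular $i$ with $t_i\in I_0$ is $O(1/\ell)$. By (2) and (3), the variable $\frac1n\sum_ih_{I_0}(t_i)$ has mean 1 and variance at most $2/\ell+\tilde O(1/d)$. So whp some $t_i$ lies in $I_0$, and every such $i$ is regular.

**Step 4: Reconstruction from the band.** Let $g$ be the polynomial of degree at most $p$ with $\mathbf E[fg\mid I_2]=\mathbf E[f]$ for all polynomials $f$ of degree at most $p$. Put $w=gh_{I_2}$. Then $w$ vanishes outside $I_2$, and $w^\le=1$.

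We first bound $w$. We have $I_2\subset[0,\sqrt{2\ell}]$, and the ratio of the Gaussian density to its upper tail at $y\ge0$ lies in $[1/2,y+1]$. So the conditional density on $I_2$ lies between $1/2$ and $O(\sqrt\ell)$, and the length of $I_2$ lies between $\Omega(1/\sqrt\ell)$ and 2. Rescale $I_2$ to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $p$. This gives $|\mathbf E[f]|=\tilde O(\mathbf E[f^2\mid I_2]^{1/2})$.

Taking $f=g$ yields $\mathbf E[g^2\mid I_2]=\tilde O(1)$. Hence $\|w\|^2=\tilde O(n/L)$ and $\mathbf E|w|=\tilde O(1)$. For every interval $J\subseteq I_2$, the Hermite coefficients of $w\mathbf 1_J$ up to degree $p$ are therefore $\tilde O(1)$.

Write $\circ$ for the entrywise product. Since $R\in V$ and $w=1+w^>$,
$$R=\Pi\big(w(t)\circ R\big)-\Pi\big(w^>(t)\circ R\big).\tag{8}$$
We bound both terms at a regular index $i$.

For the second term, apply John's theorem to $(V,\|\cdot\|_\infty)$. It gives fixed vectors $b_1,\dots,b_n$ of Euclidean norm at most 1 such that each $R\in V$ has entries $R_j=b_j\cdot\xi$ for some $\xi$ with $\|\xi\|_2\le\sqrt{2D}\|R\|_\infty$. The second term is the matrix $\sum_jw^>(t_j)(\Pi e_j)b_j^T$ applied to $\xi$. By (3), this matrix whp has Frobenius norm $\tilde O(\sqrt{Dn/L})$. By (7), entry $i$ of the second term is $\tilde O(\sqrt{D^3/L})=\tilde O(1/\sqrt d)$.

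For the first term, bisect $I_2$ repeatedly to depth $\lceil3\log_2n\rceil$, and call all the resulting intervals *dyadic*. Each difference $t_j-t_{j'}$ is Gaussian with variance at least 1. So whp no smallest dyadic interval contains two of the $t_j$. By (3),
$$\mathbf E\sum_{J\text{ dyadic}}\big\|\Pi\,(w\mathbf 1_J)^>(t)\big\|_2^2=O(\ell D\|w\|^2).$$
Combining this with (7) and the bounds on the low-degree coefficients, whp every dyadic $J$ and every regular $i$ satisfy
$$\big|\big(\Pi\,(w\mathbf 1_J)(t)\big)_i\big|=\tilde O(1)+\tilde O(D/\sqrt L)=\tilde O(1).$$

By monotonicity and (6), the restriction of $R$ to the band is a linear combination of indicators of upper segments of the band. The absolute values of the coefficients sum to $\tilde O(1/\sqrt d)$. Each upper segment consists of the points in a disjoint union of $O(\ell)$ dyadic intervals. So entry $i$ of the first term of (8) is also $\tilde O(1/\sqrt d)$.

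Thus every regular point has score $\bar P\pm\tilde O(1/\sqrt d)$. The top point is regular and has score 1, so every regular point has score $1-\tilde O(1/\sqrt d)$. Lemma 1, applied to each true top-$k$ point, gives the recall bound. ∎

**Cost model:** Constant recall requires $S=\tilde\Omega(dn)$ or $B=\Omega(n)$. In the cost model $2S/d+B$ of [15], the speedup over brute force is therefore at most polylogarithmic. If the transformed data is to fit in $\tilde O(dn)$ space as a dense matrix, then $D=\tilde O(d)$. The theorem then needs a correct order on only $\tilde O(d^4)$ points, provided that $n$ is at least this large.

**The role of $L$:** Some polynomial relation between $L$ and $D$ is necessary. Split the data into $K$ equal groups and give each group its own copy of the shifted coordinates. Let $\psi(q)$ activate only the groups that contain a true top-$L$ point. This transformation has $D=2dK$, preserves the top-$L$ order, and has gain at least $K/L$. It works by writing the answer into $\psi(q)$. Theorem 2 shows that even knowledge of the answer does not help once $L\ge dD^3$.

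## 4 Transformations on Separated Queries

Random queries have a small gap below the top point. This section considers a constant gap. We first define the optimal gain, then prove the lower bound, and finally give the matching transformation.

Let the data and the queries lie in the unit ball, and let $0<\beta<\alpha<1$. A query is *$(\alpha,\beta)$-separated* if $k$ points have inner product at least $\alpha$ and all others have inner product at most $\beta$.

### 4.1 The Optimal Gain

For $p\ge1$ and $\alpha>0$, define
$$\Lambda_p(\alpha)=\max\{f(\alpha):\ \deg f\le p,\ f\text{ is nondecreasing on }[-1,0],\ f(-1)\ge0,\ f(0)\le1\}.$$

**Lemma 3.** *The maximum is attained by an $f$ that is strictly increasing on $[-1,\infty)$, with $f(-1)=0$ and $f(0)=1$. With $\omega(t)=1$ for odd $p$ and $\omega(t)=1+t$ for even $p$,*
$$\Lambda_p(\alpha)=\max_{h\ne0,\ \deg h\le(p-1)/2}\ \frac{\int_{-1}^\alpha\omega h^2}{\int_{-1}^0\omega h^2}.$$
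*In particular, $\Lambda_1(\alpha)=1+\alpha$, $\Lambda_2(\alpha)=(1+\alpha)^2$ and $\Lambda_3(1)=8+4\sqrt3$. As $p\to\infty$, $\Lambda_p(\alpha)^{1/p}\to(\sqrt\alpha+\sqrt{1+\alpha})^2$.*

*Proof.* Take a maximizer $f$. By the Markov–Lukács theorem [23, Theorem 1.21.1], its derivative is $h^2-t(1+t)h_1^2$ for odd $p$ and $(1+t)h^2-th_1^2$ for even $p$. Here $h,h_1$ are polynomials and each term has degree at most $p-1$.

Delete the term containing $h_1$, keeping $f(0)$ fixed. This does not decrease $f$ anywhere on $[-1,\infty)$, and it leaves $f'=\omega h^2$. We have $h\ne0$ because $f(\alpha)\ge1+\alpha$. Rescaling affinely to $f(-1)=0$ and $f(0)=1$ does not decrease $f(\alpha)$. This proves the formula.

The three values follow by optimizing over constant or linear $h$. The last is attained by $h=t+1/\sqrt3$.

For the limit, Chebyshev's extremal inequality gives $\Lambda_p(\alpha)\le T_p(1+2\alpha)$, where $T_p$ is the Chebyshev polynomial. Conversely, $h(t)=T_j(1+2t)$ with $j=\lfloor(p-1)/2\rfloor$ gives $\Lambda_p(\alpha)\ge(\alpha-\alpha')T_j(1+2\alpha')^2$ for every $0<\alpha'<\alpha$. Now use $T_p(1+2\alpha)^{1/p}\to(\sqrt\alpha+\sqrt{1+\alpha})^2$. ∎

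### 4.2 A Lower Bound for All Transformations

The construction places a dual polynomial on each set of a combinatorial design [19], in the spirit of the pattern matrix method [22]. It ends with the trace bound on rank [2].

The additional difficulty is that the transformation may break ties arbitrarily and place jumps wherever it likes. We give each part of the data its own small offset, so that one jump can affect only a few parts.

**Theorem 4.** *Fix $p\ge1$, $0<\beta<\alpha<1$ and $0<\epsilon<1$. There is $c>0$ such that, for all large $d$ and every $k\ge1$, there are $n=\Theta(kd^{p+1})$ points in the unit ball and a finite set of $(\alpha,\beta)$-separated unit queries with the following property.*

*Let $0\le\delta\le c/k$, and consider any transformation of dimension*
$$D\le c\min\{d^{p+1},\,k/\delta\},$$
*where $k/0=\infty$. For all but an $\epsilon$ fraction of the queries, either the order is not preserved up to $\delta$, or at least $(1-\epsilon)n$ points, including the top-$k$, have score at least $\tau/((1+\epsilon)\Lambda_p(\alpha))$. In the latter case the gain is at most $\frac{1+\epsilon}{1-\epsilon}\Lambda_p(\alpha)$.*

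*Proof.* **Step 1: A dual certificate.** Take a large constant $m$, and put $r=\lceil\alpha m\rceil+1\le m$ and $s=r+m$. Let $\lambda$ be the maximum of $f(0)$ over polynomials of degree at most $p$ with
$$1\ge f(r+1)\ge f(r+2)\ge\dots\ge f(s)\ge0 .$$

Substitute $t=(r-j)/m$ for the argument $j$. The constraints then lie on a grid in $[-1,0]$, and the objective is evaluated at $r/m$, which tends to $\alpha$. As $m\to\infty$, the maximizers have bounded coefficients in $t$, and every limit point is feasible for $\Lambda_p(\alpha)$. So we may fix $m$ with $\lambda\le(1+\epsilon/3)\Lambda_p(\alpha)$. We also require $s\ge p+2$ and $(p+1)/(s+1)\le\beta$.

Linear programming duality gives $y_{r+1},\dots,y_s\ge0$ such that, for all $f$ of degree at most $p$,
$$f(0)=\lambda f(r+1)-\sum_{j=r+1}^{s-1}y_j\big(f(j)-f(j+1)\big)-y_sf(s).$$
Collect the right side as $\sum_{j=r+1}^sc_jf(j)$, and put $C=1+\sum_j|c_j|$. Every sequence $g_{r+1}\ge\dots\ge g_s\ge0$ then satisfies
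$$\sum_jc_jg_j\le\lambda g_{r+1}.\tag{9}$$

**Step 2: The data.** Choose a prime $u=\Theta(d)$ with $su\le d-1$, and identify the first $su$ coordinates with $[s]\times\mathbb F_u$. Let $A_0,\dots,A_{N-1}$, where $N=u^{p+1}$, be the graphs of the polynomials of degree at most $p$ on $s$ fixed elements of $\mathbb F_u$. Distinct graphs share at most $p$ coordinates. Each graph meets at most an $s/u$ fraction of all the graphs.

For $0\le b<N$ and $0\le w<k$, *block* $(b,w)$ consists of the points
$$x_{b,w,T}=r\mathbf 1_{A_b}-s\mathbf 1_T+\theta_{b,w}e_d,\qquad\theta_{b,w}=\frac wk+\frac b{kN},$$
where $T\subseteq A_b$ is empty or has more than $r$ elements. The queries are $q_a=\mathbf 1_{A_a}+e_d$ for $0\le a<N$. Thus
$$x_{b,w,T}\cdot q_a=r|A_a\cap A_b|-s|A_a\cap T|+\theta_{b,w}.\tag{10}$$

The top-$k$ points for $q_a$ are the points $x_{a,w,\emptyset}$, with value at least $rs$. All other values are below $rp+1$. Dividing the points by $m\sqrt{s+1}$ and the queries by $\sqrt{s+1}$ gives points in the unit ball and separated unit queries.

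We keep the unscaled values (10). The tolerance becomes $\delta'=m(s+1)\delta$, which is at most $1/k$ when $c$ is small.

For a function $P$ on the data, let $g_j$ be its average over the points of block $(b,w)$ with $|T|=j$. Define
$$F_{b,w}(P)=g_0-\sum_{j=r+1}^sc_jg_j .$$
If $P$ depends, on this block, only on the intersection of $T$ with a fixed set of at most $p$ coordinates, then
$$F_{b,w}(P)=0.\tag{11}$$
Indeed, such a function is a linear combination of indicators $\mathbf 1[E\subseteq T]$ with $|E|\le p$. Their averages $\binom j{|E|}/\binom s{|E|}$ are polynomials in $j$ of degree at most $p$. This is the symmetrization of Minsky and Papert [16].

**Step 3: A matrix with a large diagonal.** Let $P^a$ be the scores for $q_a$ and $\tau_a$ their top-$k$ average. Let $\mu_a$ be the least score of a point with non-negative inner product. Call $a$ *exceptional* if the order is preserved up to $\delta'$ and $\tau_a>(1+\epsilon/3)\lambda\mu_a$.

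At least $(1-s/u)n\ge(1-\epsilon)n$ points have non-negative inner product, and $(1+\epsilon/3)^2\le1+\epsilon$. It therefore suffices to show that the set $G$ of exceptional indexes has size at most $\epsilon N$. For $a,b\in G$, put
$$M_{ab}=\frac1{k\tau_a}\sum_wF_{b,w}(P^a).$$
Each $P^a$ is a linear combination of the same $D$ columns, so $\operatorname{rank}M\le D$.

In block $(a,w)$, a point with $|T|=j$ has value $s(r-j)+\theta_{a,w}$. Preservation of the order gives $\mu_a\ge g_{r+1}\ge\dots\ge g_s\ge0$. By (9),
$$M_{aa}\ge1-\lambda\mu_a/\tau_a\ge\epsilon/4 .$$

**Step 4: The other entries.** On blocks with $b\ne a$, all scores are at most $\tau_a$. On these blocks we can write
$$P^a=\int_0^{\tau_a}\mathbf 1_{U_y}\,dy,\qquad U_y=\{x:P^a(x)>y\}.$$

Fix $y<\tau_a$, and let $v$ be the least inner product of a point in $U_y$. No point with value below $v$ belongs to $U_y$, and every point with value above $v+\delta'$ does. Call a block *cut* if it has a value in $[v,v+\delta']$.

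On an uncut block with $b\ne a$, membership in $U_y$ is a function of the value. By (10) it depends only on $T\cap A_a$, so $F_{b,w}(\mathbf 1_{U_y})=0$ by (11). On any block, $|F_{b,w}(\mathbf 1_{U_y})|\le C$.

All values are multiples of $1/(kN)$, and the fractional part of a value identifies its block. So at most $1+\delta'kN$ blocks are cut. For a fixed $b$, the values lie on a grid of spacing $1/k$, so at most $1+\delta'k\le2$ of the blocks $(b,w)$ are cut. Integrating over $y$ gives
$$\max_{b\ne a}|M_{ab}|\le\frac{2C}k,\qquad\sum_{b\ne a}|M_{ab}|\le\frac{C(1+\delta'kN)}k .$$
Hence $\sum_{b\ne a}M_{ab}^2\le2C^2(1+\delta'N/k)$.

Divide each row of $M$ by its diagonal entry to obtain $M'$. Then
$$|G|^2=(\operatorname{tr}M')^2\le D\|M'\|_F^2\le D|G|\cdot33C^2\epsilon^{-2}(1+\delta'N/k).$$
So $|G|/N\le33C^2\epsilon^{-2}D(1/N+\delta'/k)$. This is at most $\epsilon$ when $c$ is small. ∎

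**Number of samples:** Apply Lemma 1 to each top-$k$ point with $h=\lceil(1-\epsilon)n\rceil-1$, and use the concavity of the square root. The expected recall is at most
$$B/h+\big(\sqrt{(1+\epsilon)\Lambda_p(\alpha)}-1\big)\sqrt{2S/h}.$$
For small $\epsilon$, constant recall therefore needs $B=\Omega(n)$ or $S=\Omega\big(n/(\sqrt{\Lambda_p(\alpha)}-1)^2\big)$.

**Comparison to the sign trick:** Take $k=1$ and $\delta=0$, and replace $e_d$ by $e_d/d$ in the queries. The order is unchanged, so the lower bound still holds. Now $Z=\sum_{i,j}|x_{ij}q_j|=O(n/d)$.

The sign trick [4, 10] draws $(i,j)$ with probability $|x_{ij}q_j|/Z$ and adds the sign of $x_{ij}q_j$ to counter $i$. One draw changes the lead of the top point over another point by at most 1, with mean at least $1/Z$ and second moment $O(1/Z)$. By Bernstein's inequality, $O((n/d)\log n)$ samples suffice. On most queries of this instance, every order-preserving transformation with $D\le cd^{p+1}$ is thus worse than the sign trick by a factor $\Omega(d/\log n)$.

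**Non-negative inputs:** Add $m$ to the first $su$ coordinates of every unscaled point. The data becomes non-negative and the order is unchanged. The condition $r\le m$ served only for scaling, so $r/m$ may now approach any $\alpha>0$. The top values are at least $s(m+r)$, all values are bounded, and all but an $O(1/d)$ fraction are at most $sm+1$.

Plain wedge sampling therefore has gain at least $(1-\epsilon)(1+\alpha)$ for large $m$ and $d$. Sampling by squared inner products, the quantity that diamond sampling [4] estimates, has gain at least $(1-\epsilon)(1+\alpha)^2$. By Theorem 4 with $p=1$ and $p=2$, these gains are optimal on the respective instances, up to a factor $1+O(\epsilon)$, among order-preserving transformations of dimension $o(d^2)$ and $o(d^3)$.

### 4.3 A Matching Transformation

The polynomial of Lemma 3 need not have non-negative coefficients in $1+t$. Tensor powers of a shift therefore need not realize it. We show that positivity of the polynomial is enough.

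**Theorem 5.** *Let $f$ be a fixed polynomial of degree $p$ that is strictly positive on $[-1,1]$. There are maps $\phi,\psi$ from the unit ball of $\mathbb R^d$ to $\mathbb R^D_{\ge0}$, with $D=O_f(d^p)$, such that $\phi(x)\cdot\psi(q)=f(x\cdot q)$ for all $x$ and $q$.*

*Proof.* Up to a positive constant, $f$ is a product of factors $a\pm t$ with $a>1$ and factors $(t-a)^2+b^2$ with $b>0$. Tensor products multiply both scores and dimensions. It suffices to realize a linear factor in dimension $O(d)$ and a quadratic factor in dimension $O(d^2)$.

**Linear factors.** Ben-Tal and Nemirovski [6] give a system of $O_a(d)$ linear inequalities, with auxiliary variables, whose projection lies between the unit ball and the ball of radius $a$. For each $x$ in the unit ball, fix feasible auxiliary variables. Let $\phi(x)$ list the slacks and the constant 1.

The inequality $a\pm x\cdot q\ge0$ is valid on the system. By Farkas' lemma, its left side is a non-negative combination of the entries of $\phi(x)$, with coefficients depending only on $q$. This is the usual passage from extended formulations to non-negative factorizations [25].

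**Quadratic factors.** Put $\tilde x=(x,1)$ and $v=(\sqrt2/b)(q,-a)$. Then $\|v\|_2\le K$ for a constant $K$, and
$$(x\cdot q-a)^2+b^2=\tfrac{b^2}2\Big(\tilde x^T(I+vv^T)\tilde x+1-\|x\|_2^2\Big).$$
We find $O_K(d^2)$ vectors $g_j$ such that every $I+vv^T$ with $\|v\|_2\le K$ is a non-negative combination of the matrices $g_jg_j^T$. The features $(g_j\cdot\tilde x)^2$ and $1-\|x\|_2^2$ then suffice. We choose the vectors by an $\epsilon$-net argument, as used for polytope approximation in [17].

Let $M$ be symmetric with $\langle M,I+vv^T\rangle<0$. For $g\sim N(v,I)$, the variable $g^TMg$ has negative mean. Let $Y$ be its centered version. Hypercontractivity gives $\|Y\|_4\le3\|Y\|_2$, so Hölder's inequality gives $\mathbf E|Y|\ge\|Y\|_2/9$. Since $\mathbf E|Y|\le2\|Y\|_2\sqrt{\mathbf{Pr}[Y<0]}$, we obtain $\mathbf{Pr}[g^TMg<0]\ge1/324$. This also holds when $Y=0$.

The density of $N(v,I)$ with respect to $N(0,I)$ has second moment $e^{\|v\|_2^2}$. By Cauchy–Schwarz, the set $\{g:g^TMg<0\}$ has standard Gaussian measure at least $\eta=e^{-K^2}/324^2$.

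Sets of this form have VC dimension $O(d^2)$, because they are halfspaces in the variables $gg^T$. By the $\epsilon$-net theorem [7], some $O(d^2\eta^{-1}\log(1/\eta))$ vectors $g_j$ meet every such set of measure at least $\eta$. Thus no $M$ has $\langle M,I+vv^T\rangle<0$ and $g_j^TMg_j\ge0$ for all $j$. Farkas' lemma gives the required combination. ∎

**Tightness of Theorem 4:** Let $f$ be the polynomial of Lemma 3 plus a small positive constant. Theorem 5 gives a data-independent transformation of dimension $O(d^p)$ that preserves the order strictly. On every $(\alpha,\beta)$-separated query, its gain is at least
$$\frac{f(\alpha)}{f(\beta)+(k/n)f(\alpha)} .$$
This is at least $(1-\epsilon)\Lambda_p(\alpha)$ when $\beta$, $k/n$ and the added constant are small enough. By (1), $O\big(n\ln n/(\sqrt{\Lambda_p(\alpha)}-1)^2\big)$ samples then find the top-$k$.

So the gain in Theorem 4 is exact in the limit, and the number of samples is tight up to a factor $O(\ln n)$. The natural choice $(1+t)^p$ is optimal for $p\le2$. For $p=3$ and $\alpha\to1$ it gives 8, whereas the optimum is about 14.93.

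**Approximate order:** For $k=\lfloor c/\delta\rfloor$, Theorem 4 applies up to dimension $\Omega(\min\{d^{p+1},\delta^{-2}\})$. The term $\delta^{-2}$ is tight up to $O(\log n)$.

To see this, pad points and queries to unit length in two separate coordinates. A random hyperplane gives the same sign to a point and a query of inner product $t$ with probability $\chi(t)=1-\arccos(t)/\pi$ [8]. Draw $j$ hyperplanes. Score 1 if all signs agree, and a further $2^{-j}$ if the first sign agrees. This takes $2^j+2$ non-negative features. The mean score $\chi^j+2^{-j}\chi$ has slope at least $2^{-j}/\pi$.

Average $O(4^j\delta^{-2}\log n)$ independent copies. For a fixed query, with probability $1-1/n$, all scores are within $2^{-j}\delta/7$ of their means, by Hoeffding's inequality. The order is then preserved up to $\delta$. On a separated query the gain is at least
$$\frac1{k/n+3(\chi(\beta)/\chi(\alpha))^j}.$$
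For large $n/k$, any constant gain is thus available in dimension $O(\delta^{-2}\log n)$.

## 5 Conclusions

This work examined order-preserving transformations as a way to extend the sample bound of wedge sampling to general inputs. On polynomially many random points, no such transformation with $dD^3\le n$ improves on brute force by more than a polylogarithmic factor. On well-separated queries with $d^p\ll D\ll d^{p+1}$, the optimal worst-case gain tends to the constant $\Lambda_p(\alpha)$. On our hard instances, the sign trick needs far fewer samples than any of these transformations.

Two quantitative gaps remain. We do not know the smallest $L$ for which Theorem 2 holds. For $k=1$ and $\delta^{-2}\le d^{p+1}$, the dimension at which preservation up to $\delta$ allows a larger gain is determined only between $\Omega(1/\delta)$ and $O(\delta^{-2}\log n)$.
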